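# Persuasion without foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A speaker presents hard evidence to a listener, who accepts or rejects her request. Sher (2014) showed that under *foresight*, randomized back-and-forth communication does no better than a single presentation of evidence. For finite environments, we replace foresight by the absence of an *odd circle*, a condition that can be checked in polynomial time. The condition is necessary and sufficient for optimal static and dynamic rules to coincide at every prior, both in the given environment and whenever accept states retain only some of their undominated messages. In the two-aspect model of Glazer and Rubinstein, it is necessary and sufficient for coincidence at every prior in the given environment alone. In general, deciding this last property is coNP-complete, even with two accept states. Finally, if each accept state has at most $d$ undominated messages, the optimal static error is at most $d$ times the optimal dynamic error, and this factor is sharp.

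**Keywords.** Optimal persuasion rules, evidence, randomization, foresight, perfect graphs.

**JEL classification.** C61, D82, D83.

## 1. Introduction

This paper asks when a listener gains from questioning a speaker. Under a *static* rule, the speaker presents one piece of evidence and the listener decides. Under a *dynamic* rule, she first makes a claim, and he then chooses, possibly at random, which evidence to demand. An examiner, for instance, can announce which solved problems will earn a pass. Alternatively, he can ask the student what she knows and spot-check her answer.

Sher (2014) characterized the optimal dynamic rule by a linear program, and the optimal static rule by the same program with integer constraints. He then proved that the two optima coincide under *foresight*. This condition requires that in each state where the listener wants to accept, one available message be at least as hard to forge as every other. Foresight thus leaves the listener no real choice of question. We study what happens when he has a choice, and make three contributions.

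1. We identify the obstruction to coincidence, which we call an *odd circle*. Its absence is necessary and sufficient for coincidence at every prior in the environment and in all its *restrictions*, where accept states retain only some of their undominated messages.

2. For a single environment, we show that the same condition is necessary and sufficient in two classes, one of which contains the two-aspect model of Glazer and Rubinstein (2004). We also show that no polynomial-time test works for all environments unless P = NP.

3. We determine the worst-case gain from dynamic communication when each accept state has at most $d$ undominated messages.

### 1.1 *From maximum flow to perfect graphs*

We attach a *conflict graph* to each environment. Static persuasion is the maximum weight stable set problem on this graph, and dynamic persuasion is exactly its clique relaxation. Foresight makes the graph bipartite, which accounts for Sher's reduction to maximum flow. Coincidence, however, needs only that the graph be perfect, and it is perfect exactly when there is no odd circle (Theorem 1). Polynomial-time computation of the optimal static rule and integrality of the speaker's optimal dual solution extend to this class (Theorem 2).

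Foresight, which weakens the normality condition of Bull and Watson (2007), is the closest earlier condition. Hoefer et al. (2021) give further classes in which the static problem is tractable. One of them, with laminar message sets, is not contained in ours.

The graph-theoretic tools we use are due to Lovász (1972), Chvátal (1975), and Chudnovsky et al. (2005, 2006). Niemeyer and Preusser (2024) earlier used perfect graphs to study when deterministic mechanisms suffice, in an allocation problem with peer information and no evidence.

### 1.2 *Fixed environments and the size of the gain*

In a particular environment, an odd circle can be harmless at every prior. Theorem 3 gives two classes in which this cannot happen. For the two-aspect model, the result becomes a parity test on $2\times2$ subarrays of states (Corollary 1). Theorem 4 shows that the general question is coNP-complete, by a reduction from a problem of Ding et al. (2008).

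Theorem 5 shows that with at most $d$ undominated messages per accept state, dynamic communication lowers the error probability by a factor of at most $d$. It raises the probability of a correct decision by a factor of at most $2-1/d$. Both bounds are sharp. The proof also improves the $(2-1/d^2)$-approximation of Hoefer et al. (2021) to $2-1/d$, under a weaker degree assumption.

Section 2 presents the model, and Section 3 the characterization. Section 4 treats fixed environments, Section 5 complexity, and Section 6 the size of the gain. Section 7 concludes. Proofs are in the Appendix.

## 2. Model

### 2.1 *Environment and rules*

The model is that of Glazer and Rubinstein (2006) and Sher (2014). An *environment* consists of a finite set of states $X$, partitioned into nonempty sets $A$ of *accept states* and $R$ of *reject states*, and a finite set $\sigma(x)$ of messages available at each state $x$. A vacuous message is available at every state, and we omit it from examples. The speaker knows the state and maximizes her probability of acceptance. The listener commits to a rule and wants to accept exactly on $A$.

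A *static rule* $f$ assigns an acceptance probability to each message. At $x$, the speaker is accepted with probability $\max_{m\in\sigma(x)}f(m)$.

A *dynamic rule* $g$ responds to the claim $\hat x$ by requesting $m\in\sigma(\hat x)$ with probability $g(\hat x,m)$, and rejects with the remaining probability. It accepts exactly when the requested message is presented. At $x$, the speaker is accepted with probability $\max_{\hat x}\sum_{m\in\sigma(\hat x)\cap\sigma(x)}g(\hat x,m)$.

Let $\mu_x$ be the probability of a wrong decision at $x$. Given *weights* $p\in\mathbb R^X_+$, let $\operatorname{stat}(p)$ and $\operatorname{dyn}(p)$ be the minimum of $p\cdot\mu$ over static and dynamic rules, respectively. For any vector $v$, write $v(Y)=\sum_{y\in Y}v_y$.

A *prior* is a strictly positive weight vector with $p(X)=1$. The optimal rules *coincide* at $p$ if $\operatorname{stat}(p)=\operatorname{dyn}(p)$. Both functions are continuous and homogeneous, so coincidence at every prior is equivalent to coincidence at all weights.

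The *forgers* of a message $m$ are the states in
$$F(m):=\{y\in R:m\in\sigma(y)\}.$$
For $x\in A$, consider the inclusion-minimal sets among $F(m)$, $m\in\sigma(x)$, and choose one message in $\sigma(x)$ for each such set. We call the chosen messages *essential* (or undominated) at $x$, and denote their set by $T(x)$. Foresight is the condition that $|T(x)|=1$ for all $x\in A$.

### 2.2 *Programs for optimal rules*

**Program P0.** Minimize $p\cdot\mu$ subject to $\mu\in[0,1]^X$, $\beta\ge0$, and
$$1-\mu_x=\sum_{m\in\sigma(x)}\beta(x,m)\qquad\forall x\in A,\tag{1}$$
$$\mu_y\ge\sum_{m\in\sigma(x)\cap\sigma(y)}\beta(x,m)\qquad\forall x\in A,\ \forall y\in R.\tag{2}$$

**Program D.** Maximize $\sum_{x\in A}b_x$ subject to $\varphi\ge0$ and
$$b_x\le p_x\qquad\forall x\in A,$$
$$\sum_{x\in A}\varphi(x,y)\le p_y\qquad\forall y\in R,$$
$$b_x\le\sum_{y\in F(m)}\varphi(x,y)\qquad\forall x\in A,\ \forall m\in\sigma(x).$$

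We use Theorems 1 and 2 of Sher (2014) in the following form. The two programs are dual, and their common value is $\operatorname{dyn}(p)$. Requiring either $\beta$ or $\mu$ to be a 0–1 vector changes the value of Program P0 to $\operatorname{stat}(p)$. Given an optimal 0–1 vector $\beta$, an optimal static rule accepts exactly the messages $m$ with $\beta(x,m)=1$ for some $x$. Sher does not impose $\mu\le1$, but this constraint is harmless because the right side of (2) is at most 1.

Let $Q$ be the polytope of vectors $\mu$ that are feasible in Program P0 for some $\beta$.

**Lemma 1.** *The optimal rules coincide at every prior if and only if $Q$ is the convex hull of its 0–1 points.*

## 3. Odd circles and perfect graphs

### 3.1 *The conflict graph*

A *test* is a pair $(x,m)$ with $x\in A$ and $m\in T(x)$. The vertices of the *conflict graph* $G$ are the tests and the reject states. There are two kinds of edges:

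- distinct tests at the same accept state are adjacent;
- the test $(x,m)$ is adjacent to $y\in R$ if $y\in F(m)$.

Give each test $(x,m)$ the weight $w(x,m)=p_x$, and each reject state the weight $w(y)=p_y$.

A *stable set* is a set of pairwise nonadjacent vertices, and a *clique* is a set of pairwise adjacent vertices. Define
$$\operatorname{QSTAB}(G):=\{z\ge0:z(C)\le1\text{ for every clique }C\text{ of }G\}.$$

**Lemma 2.** *The maximum weight of a stable set in $G$ is $p(X)-\operatorname{stat}(p)$. The maximum of $w\cdot z$ over $\operatorname{QSTAB}(G)$ is $p(X)-\operatorname{dyn}(p)$.*

### 3.2 *Odd circles*

We begin with an example.

**Example 1.** Let $A=\{x,x'\}$ and $R=\{y,y'\}$, with a uniform prior and
$$\sigma(x)=\{m_1,m_2\},\quad\sigma(x')=\{m_3\},\quad\sigma(y)=\{m_1,m_3\},\quad\sigma(y')=\{m_2,m_3\}.$$
Every static rule has error at least $1/2$. Now consider the following dynamic rule. After claim $x$, it requests $m_1$ or $m_2$ with equal probability. After claim $x'$, it requests $m_3$ with probability $1/2$ and otherwise rejects. It rejects all other claims. Its error is $3/8$.

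Under this rule, claim $x$ lets $y$ and $y'$ through on complementary events, while claim $x'$ lets them through on the same event. No single lottery over static rules can do both. ◊

**Definition 1.** Let $r\ge2$. A *circle* consists of distinct reject states $y_1,\dots,y_r$, distinct accept states $x_1,\dots,x_r$, and one *link* at each $x_i$. Write $Y=\{y_1,\dots,y_r\}$ and $y_{r+1}=y_1$. The link at $x_i$ is one of the following:

- a *bridge*: a message $m\in T(x_i)$ with $F(m)\cap Y=\{y_i,y_{i+1}\}$;
- a *fork*: messages $m,m'\in T(x_i)$ with $F(m)\cap Y=\{y_i\}$ and $F(m')\cap Y=\{y_{i+1}\}$.

The circle is *odd* if it has an odd number of forks.

Example 1 is an odd circle with one bridge and one fork. Foresight rules out forks altogether. The next example shows that much less is needed to rule out odd circles.

**Example 2.** There is no odd circle in any of the following cases.

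(a) Reject states are of two kinds, no essential message has forgers of both kinds, and each accept state has at most one essential message forgeable by each kind. Here bridges preserve the kind and forks change it.

(b) Join $x\in A$ to $y\in R$ whenever $y$ forges some message in $T(x)$, and suppose the resulting graph is a forest. Then there are no circles. This includes every environment with one accept state.

(c) Accept states form two groups, each reject state forges essential messages of at most one state in each group, and each essential message has at most one forger. Then every link is a fork, and the $x_i$ alternate between the groups, so $r$ is even.

Each case allows foresight to fail at every accept state. Cases (b) and (c) allow arbitrarily many essential messages. ◊

A graph is *perfect* if, in every induced subgraph, the chromatic number equals the size of a largest clique.

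**Lemma 3.** *The conflict graph is perfect if and only if there is no odd circle.*

### 3.3 *The characterization*

A *restriction* of an environment leaves the reject states unchanged and replaces each $\sigma(x)$, $x\in A$, by a nonempty subset of $T(x)$, together with the vacuous message. Restrictions model the possibility that some of a deserving speaker's best evidence is unavailable to her. Foresight is preserved by restriction.

**Theorem 1.** *The following statements are equivalent:*

*(i) The environment has no odd circle.*

*(ii) The optimal static and dynamic rules coincide at every prior, in the environment and in each of its restrictions.*

*Whether these statements hold can be decided in polynomial time.*

Thus every sufficient condition for coincidence at all priors that is preserved by restriction implies (i). The next result extends the computational and duality conclusions of Sher's Theorem 6.

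**Theorem 2.** *Assume there is no odd circle.*

*(i) For a rational prior, a deterministic static rule that is optimal among all dynamic rules can be computed in polynomial time.*

*(ii) For integer weights, Program D has an integer optimal solution.*

*(iii) If $G$ is bipartite, an optimal rule can be found by one minimum cut computation. Under foresight, $G$ is bipartite and the network is Sher's.*

Part (ii) has a strategic interpretation. By Theorem 5 of Sher (2014), an optimal $\varphi$ gives the speaker's reports in an equilibrium without commitment: at $y\in R$, she claims $x$ with probability proportional to $\varphi(x,y)$. Suppose the weights count the members of a population. We may raise an integer optimal $\varphi$ until $\sum_x\varphi(x,y)=p_y$ for every $y$. The equilibrium reports then arise by assigning one fixed lie to each undeserving individual.

## 4. Coincidence in a fixed environment

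Restrictions cannot simply be dropped from Theorem 1.

**Example 3.** Let $R=\{y_1,y_2,y_3\}$. Two accept states share three messages, whose forger sets are the three pairs in $R$. One state bridges $y_1$ and $y_2$, and the other has a fork between them, so there is an odd circle. Yet the two accept states are identical and can be merged. By Example 2(b), the optimal rules coincide at every prior. ◊

In two classes, however, the prior alone can exploit any odd circle. A *private forger* of a test is a reject state whose only neighbor in $G$ is that test.

**Theorem 3.** *Assume that one of the following holds:*

*(a) Each accept state has at most two essential messages, and when it has two, they have no common forger.*

*(b) Every test has a private forger.*

*Then the optimal rules coincide at every prior if and only if there is no odd circle. In case (a), this holds if and only if $G$ is bipartite.*

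So within class (a), whenever the optimal rules coincide at every prior, the problem reduces to maximum flow.

Class (a) contains the two-aspect model of Glazer and Rubinstein (2004), which Sher calls $(1,2)$-verification. There, the states form an array $X=X_1\times X_2$, and the speaker can prove either her row or her column. Call an accept state *exposed* if both its row and its column contain a reject state. Call a row or column *active* if it contains an exposed state.

**Corollary 1.** *In the two-aspect model, the optimal rules coincide at every prior if and only if every $2\times2$ subarray formed by two active rows and two active columns contains an even number of accept states.*

The test is an instance of balance for signed graphs in the sense of Harary (1953).

## 5. Complexity

One might hope to refine odd circles so as to dispose of cases like Example 3. Unless P = NP, no refinement that is checkable in polynomial time can be both necessary and sufficient.

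**Theorem 4.** *Deciding whether the optimal rules of an explicitly given environment coincide at every prior is coNP-complete. This remains true with exactly two accept states, one of which has all the messages of the other and one more.*

With one accept state, coincidence always holds by Example 2(b).

The proof rests on the following construction. Let $\mathcal H$ be a nonempty family of nonempty subsets of $R$, and let $K\subseteq R$ be nonempty. The environment $E(\mathcal H,K)$ has $A=\{x,x'\}$. For each $H\in\mathcal H$, a message $m_H$ with forger set $H$ is available at both accept states. One further message $m^*$, with forger set $K$, is available at $x'$ but not at $x$. Let
$$B:=\{v\in\mathbb R^R_+:v(H)\ge1\ \ \forall H\in\mathcal H\}.$$

**Lemma 4.** *In $E(\mathcal H,K)$, the optimal rules coincide at every prior if and only if no vertex $v$ of $B$ satisfies $0<v(K)<1$.*

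## 6. The value of dynamic communication

**Theorem 5.** *Assume $|T(x)|\le d$ for all $x\in A$. For every prior $p$,*
$$\operatorname{stat}(p)\le d\cdot\operatorname{dyn}(p)\qquad\text{and}\qquad1-\operatorname{dyn}(p)\le\Big(2-\frac1d\Big)\big(1-\operatorname{stat}(p)\big).$$
*For rational $p$, a deterministic static rule whose error satisfies both bounds in place of $\operatorname{stat}(p)$ can be computed in polynomial time. For every $d$, neither constant can be lowered.*

The case $d=1$ is Sher's coincidence result. The upper bounds use threshold rounding, as in Hochbaum (1982).

Hoefer et al. (2021) obtain a $(2-1/d^2)$-approximation to $1-\operatorname{stat}(p)$ when every state has at most $d$ messages. Theorem 5 gives $2-1/d$, constrains only the essential messages at accept states, and uses the stronger dynamic benchmark. When every state has at most two messages, their separate 1.1-approximation to the static optimum remains better.

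## 7. Conclusion

A choice among questions does not by itself make randomization valuable. Randomization can help only when the choices fit together in an odd circle. Conversely, any odd circle makes it strictly valuable for some restriction and prior. In the two-aspect model the restriction is unnecessary, while in general it separates a polynomial-time question from a coNP-complete one. We leave open the complexity of deciding coincidence at every prior when accept states have two essential messages that may share forgers.

## Appendix

**Proof of Lemma 1.** Let $Q_I$ be the convex hull of the 0–1 points of $Q$. Then $\operatorname{dyn}(p)$ and $\operatorname{stat}(p)$ are the minima of $p\cdot\mu$ over $Q$ and $Q_I$, respectively. This proves sufficiency.

For necessity, note that $Q$ is closed upward in $[0,1]^X$. Raising $\mu_y$ for $y\in R$ relaxes (2), and raising $\mu_x$ for $x\in A$ is accommodated by scaling down $\beta(x,\cdot)$. In particular, changing a coordinate of a 0–1 point of $Q$ to 1 gives another such point. By convexity, $Q_I$ is also closed upward in $[0,1]^X$.

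Hence any $\mu\in Q\setminus Q_I$ lies outside the closed convex set $Q_I+\mathbb R^X_+$. A separating hyperplane gives weights $p\ge0$ with $\operatorname{dyn}(p)\le p\cdot\mu<\operatorname{stat}(p)$. □

**Proof of Lemma 2.** For each $m\in\sigma(x)$, there is $m'\in T(x)$ with $F(m')\subseteq F(m)$. Moving the mass $\beta(x,m)$ to $m'$ preserves (1), (2), and integrality. So we may assume that $\beta(x,\cdot)$ is supported on $T(x)$.

Put $z(x,m)=\beta(x,m)$ and $z(y)=1-\mu_y$, and define the cliques
$$C_x:=\{(x,m):m\in T(x)\},\qquad C_{xy}:=\{y\}\cup\{(x,m)\in C_x:y\in F(m)\}.$$
After eliminating $\mu_x$ by (1), the constraints of Program P0 become
$$z\ge0,\qquad z(C_x)\le1,\qquad z(C_{xy})\le1\qquad\forall x\in A,\ \forall y\in R,$$
and the objective becomes $p(X)-w\cdot z$.

A clique contains at most one reject state, and its tests all belong to one accept state. So every clique is contained in some $C_x$ or $C_{xy}$, and the feasible region is exactly $\operatorname{QSTAB}(G)$.

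When $\beta$ is a 0–1 vector, we may take each $\mu_y$ to be the largest right side of (2), which is 0 or 1. Finally, the 0–1 points of $\operatorname{QSTAB}(G)$ are the indicators of stable sets. □

**Proof of Lemma 3.** By the strong perfect graph theorem (Chudnovsky et al. 2006), a graph is perfect if and only if neither it nor its complement has an induced cycle of odd length at least 5. We use two properties of $G$: the set $R$ is stable, and the tests induce a disjoint union of cliques.

The reject states of a circle with $r$ links and $c$ forks, together with the tests used by its links, induce a cycle of length $2r+c$. If $c$ is odd, this length is odd and at least 5.

Conversely, take an induced cycle of odd length at least 5. It contains at most two tests at any accept state, and two such tests are consecutive on it. Deleting its reject states therefore leaves single tests and adjacent pairs of tests, and distinct components belong to distinct accept states. These components alternate with single reject states, of which there are $r\ge2$. Since the cycle is induced, the single tests are bridges and the pairs are forks. The length is $2r+c$, so $c$ is odd.

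The complement of a 5-cycle is a 5-cycle. It remains to exclude vertices $v_1,\dots,v_n$, with $n\ge7$, that induce a cycle in this order in the complement of $G$. At most two of them are reject states, and if there are two, they are consecutive. After relabeling, $v_1,\dots,v_4$ are therefore tests. In $G$, the vertex $v_4$ is adjacent to $v_1$ and $v_2$, which are not adjacent to each other. This is impossible in a disjoint union of cliques. □

**Proof of Theorem 1.** We use the theorem that a graph is perfect if and only if all extreme points of its polytope $\operatorname{QSTAB}$ are 0–1 vectors (Lovász 1972, Chvátal 1975).

(i) ⇒ (ii). By Lemma 3, $G$ is perfect. In a restriction, forger sets are unchanged and the retained messages can be taken as the essential ones. Its conflict graph is thus an induced subgraph of $G$, and so is perfect. Lemma 2 gives coincidence in the environment and in each restriction.

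(ii) ⇒ (i). Suppose there is an odd circle with $r$ links and $c$ forks, and let $n=2r+c$. Restrict each $x_i$ to the messages of its link, and let every other accept state retain $T(x)$. Give weight 1 to the $2r$ states of the circle and weight 0 to all others.

The vertices of positive weight in the new conflict graph induce a cycle of odd length $n\ge5$. A stable set therefore has weight at most $(n-1)/2$. The vector equal to $1/2$ on the cycle and 0 elsewhere satisfies all clique constraints and has value $n/2$. By Lemma 2, coincidence fails at these weights, and hence at some prior.

Finally, $G$ can be constructed in polynomial time, and perfect graphs can be recognized in polynomial time (Chudnovsky et al. 2005). □

**Proof of Theorem 2.** (i) The proof of Lemma 2 describes $\operatorname{QSTAB}(G)$ by polynomially many inequalities, so an optimal extreme point can be found in polynomial time. Since $G$ is perfect, this point is the indicator of a stable set. The static rule that accepts exactly the messages of the tests in this set has error $\operatorname{dyn}(p)$.

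(ii) We use the following theorem of Lovász (1972). In a perfect graph with nonnegative integer vertex weights, let $N$ be the maximum weight of a stable set. Then there is a list of $N$ cliques, with repetitions allowed, that covers each vertex at least as many times as its weight.

Here $N=p(X)-\operatorname{stat}(p)$. Remove reject states from cliques as needed, so that each $y$ is covered exactly $p_y$ times. Exactly $p(R)$ cliques on the list then contain a reject state.

Let $\varphi(x,y)$ count the cliques that contain $y$ and a test at $x$. Let $u_x$ count those that contain a test at $x$ and no reject state. Then
$$\sum_{x\in A}\varphi(x,y)\le p_y,\qquad\sum_{x\in A}u_x\le N-p(R).$$
A clique containing $(x,m)$ contains either no reject state or one in $F(m)$. Hence
$$p_x\le u_x+\sum_{y\in F(m)}\varphi(x,y)$$
for all $m\in T(x)$, and therefore for all $m\in\sigma(x)$. So $b_x:=\max\{0,p_x-u_x\}$ and $\varphi$ form an integer feasible solution of Program D. Its value is at least $p(A)-N+p(R)=\operatorname{stat}(p)=\operatorname{dyn}(p)$, so it is optimal.

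(iii) Let $V_1$ and $V_2$ be the sides of $G$. Add arcs from a source to $V_1$ and from $V_2$ to a sink, with the vertex weights as capacities. Direct the edges of $G$ from $V_1$ to $V_2$, with infinite capacity. The finite cuts correspond to the vertex covers of $G$, and the complement of a minimum weight cover is a maximum weight stable set.

Under foresight, take $V_1$ to be the tests, one for each $x\in A$, and take $V_2=R$. The test at $x$ is adjacent to $y$ exactly when $\sigma(x)\subseteq\sigma(y)$. This is Sher's network. □

**Proof of Theorem 3.** Sufficiency follows from Theorem 1. For necessity, fix an odd circle.

*Case (a).* Let $U$ be the union of the forger sets of the messages used by its links. Call $m\in T(x_i)$ *live* if $F(m)\subseteq U$, and let $k_i\in\{1,2\}$ be the number of live messages at $x_i$. The messages of every link are live.

Set $\beta(x_i,m)=1/2$ for each live $m\in T(x_i)$, and set all other entries of $\beta$ to 0. Define $\mu$ on $A$ by (1). Set $\mu_y=1/2$ on $U$ and $\mu_y=0$ on $R\setminus U$. Since two essential messages at a state have no common forger, (2) holds, and so $\mu\in Q$.

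Suppose the optimal rules coincide at every prior. By Lemma 1, $\mu$ is the expectation of a random 0–1 point $\nu\in Q$. Let $Z=\{y\in R:\nu_y=1\}$, and let $E_m$ be the event that $F(m)\subseteq Z$. By (1) and (2), $\nu_{x_i}=0$ implies that $E_m$ occurs for some $m\in T(x_i)$.

Every $m\in T(x_i)$ has a forger, since otherwise it would be the only essential message and there could be no link at $x_i$. Hence $\Pr(E_m)\le1/2$ if $m$ is live, and $\Pr(E_m)=0$ otherwise. Therefore
$$\frac{k_i}2=\Pr(\nu_{x_i}=0)\le\Pr\Big(\bigcup_{m\in T(x_i)}E_m\Big)\le\sum_{m\in T(x_i)}\Pr(E_m)\le\frac{k_i}2,$$
and equality holds throughout.

For live $m$ and $y\in F(m)$, the event $E_m$ is contained in $\{y\in Z\}$, and both have probability $1/2$. So they agree almost surely. If two messages at $x_i$ are live, their events are almost surely disjoint, and hence complementary.

Thus, almost surely, membership in $Z$ is the same for $y_i$ and $y_{i+1}$ across a bridge, and opposite across a fork. This is impossible with an odd number of forks.

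For the last assertion, note that $G$ has no triangle in case (a). A shortest odd cycle in $G$ is therefore induced and has length at least 5. By the proof of Lemma 3, $G$ is bipartite exactly when there is no odd circle.

*Case (b).* Let $\Gamma$ be the induced cycle of $G$ given by the circle, and let $n$ be its length. For every test at $x_1,\dots,x_r$ that is not on $\Gamma$, choose a private forger. Let $P$ be the set of these forgers. They are distinct, lie outside $\Gamma$, and have no neighbors on $\Gamma$. Give weight 1 to the states of the circle and of $P$, and weight 0 to all others.

In a stable set, any positive-weight test outside $\Gamma$ can be exchanged for its private forger. So the maximum weight of a stable set is $|P|+(n-1)/2$. The vector equal to 1 on $P$, to $1/2$ on $\Gamma$, and to 0 elsewhere belongs to $\operatorname{QSTAB}(G)$ and has value $|P|+n/2$. By Lemma 2, coincidence fails. □

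**Proof of Corollary 1.** Refer to rows and columns as *lines*, and identify each line with the message that proves it. An accept state that is not exposed has a message with no forger, so it contributes only an isolated vertex to $G$. At an exposed state, the two lines have nonempty disjoint forger sets, and both are essential. So Theorem 3(a) applies.

We claim that $G$ is bipartite if and only if the active lines can be given signs $s(\ell)\in\{-1,1\}$ such that, for each active row $i$ and active column $j$,
$$s(i)s(j)=\begin{cases}-1&\text{if }(i,j)\in A,\\ \phantom{-}1&\text{if }(i,j)\in R.\end{cases}\tag{3}$$

Suppose $G$ is properly colored by $\pm1$. All tests that use an active line $\ell$ have a common neighbor, so they have a common color $s(\ell)$. If $(i,j)\in A$, this state is exposed and its two tests are adjacent. If $(i,j)\in R$, it is adjacent to tests that use each of the two lines. This gives (3).

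Conversely, given (3), color each test at an exposed state by the sign of its line. Color each reject state opposite to the active lines through it, which is consistent by (3). The remaining vertices are isolated. This proves the claim.

Finally, a $\pm1$ matrix has the form $s(i)s(j)$ exactly when the four entries of every $2\times2$ submatrix have product 1. □

**Proof of Lemma 4.** Some deterministic static rule is optimal. It suffices to consider accepting nothing, only $m^*$, or only one $m_H$. So
$$e:=\operatorname{stat}(p)=\min\Big\{p_x+p_{x'},\ p_x+p(K),\ \min_{H\in\mathcal H}p(H)\Big\}.\tag{4}$$
Let $p_R$ be the restriction of $p$ to $R$. Program D maximizes $b+b'$ over $b\le p_x$, $b'\le p_{x'}$, and $\varphi,\varphi'\in\mathbb R_+^R$, subject to
$$\varphi+\varphi'\le p_R,\qquad\varphi'(K)\ge b',\qquad\varphi(H)\ge b\ \text{ and }\ \varphi'(H)\ge b'\quad\forall H\in\mathcal H.\tag{5}$$

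Suppose first that a vertex $v$ of $B$ has $t:=v(K)\in(0,1)$. Choose the weights $p_R=v$, $p_x=1-t$, and $p_{x'}=t$. Then $e=1$ by (4).

If $\operatorname{dyn}(p)=1$, then (5) has a solution with $b=1-t$ and $b'=t$. Both $(v-\varphi')/(1-t)$ and $\varphi'/t$ then belong to $B$, and $v$ is a proper convex combination of them. Since $v$ is a vertex, $\varphi'=tv$. But then $\varphi'(K)=t^2<b'$, a contradiction. So coincidence fails.

Suppose next that every vertex has $v(K)=0$ or $v(K)\ge1$, and let $p$ be a prior. By (4), $e>0$ and $p_R/e\in B$. So we can write
$$p_R=\sum_jc_jv^j+\rho,\qquad c_j\ge0,\quad\sum_jc_j=e,\quad\rho\ge0,$$
where the $v^j$ are the vertices of $B$. List first those with $v^j(K)\ge1$.

Put $b=\min\{e,p_x\}$ and $b'=e-b$. By (4), $b'\le p_{x'}$ and $b'\le p(K)$. Choose $c'_j\in[0,c_j]$ with $\sum_jc'_j=b'$, exhausting each $c_j$ before moving to the next. Define
$$\varphi'=\sum_jc'_jv^j+\rho,\qquad\varphi=\sum_j(c_j-c_j')v^j.$$
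Then $\varphi+\varphi'=p_R$, and $\varphi(H)\ge b$ and $\varphi'(H)\ge b'$ for every $H\in\mathcal H$.

If every $j$ with $c_j'>0$ has $v^j(K)\ge1$, then $\varphi'(K)\ge b'$. Otherwise, all vertices with $v^j(K)\ge1$ have been exhausted. In that case $\varphi(K)=0$, and so $\varphi'(K)=p(K)\ge b'$. Thus (5) holds with $b+b'=e$, and $\operatorname{dyn}(p)=\operatorname{stat}(p)$. □

**Proof of Theorem 4.** *Membership.* By Lemma 1, coincidence fails at some prior exactly when $Q$ has a fractional vertex. The vertices of $Q$ are projections of vertices of the feasible region of Program P0, so they have polynomial encoding size. Hence $Q$ can be described by inequalities that each have polynomial size (Schrijver 1986, Theorem 10.2).

At a fractional vertex, add the normals of $|X|$ linearly independent tight inequalities. This gives a linear objective of polynomial size whose unique optimum over $Q$ is that vertex. The objective is a certificate. To check it, optimize it over the constraints of Program P0, and then minimize and maximize each coordinate of $\mu$ over the optimal face.

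*Hardness.* Ding et al. (2008) prove that it is coNP-complete to decide, for a 0–1 matrix $M$ with exactly two ones in each column, whether all vertices of
$$B_0=\{v\ge0:Mv\ge\mathbf1\}$$
are integral. We may assume that $M$ has no zero row. View its rows as subsets of its column set $J$, and let $J'$ be the set of columns $j$ for which $\{j\}$ is not a row.

Every vertex of $B_0$ lies in $[0,1]^J$, since a coordinate exceeding 1 can be perturbed in both directions. So the coordinates outside $J'$ equal 1 at every vertex. If $J'$ is empty, $B_0$ is integral and the instance is trivial. For $j\in J'$, the face of $B_0$ on which $v_j=0$ is nonempty, so it contains a vertex.

Now set
$$R=J'\times J,\qquad\mathcal H=\big\{\{j\}\times H:j\in J',\ H\text{ a row of }M\big\},\qquad K=\{(j,j):j\in J'\}.$$
Then $B$ is a product of copies of $B_0$, one for each $j\in J'$, and its vertices are the tuples of vertices of $B_0$.

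If $B_0$ is integral, $v(K)$ is an integer at every vertex of $B$. Otherwise, some vertex of $B_0$ has a coordinate $j\in J'$ in $(0,1)$. Use this vertex in copy $j$. In each other copy $i$, use a vertex whose $i$th coordinate is 0. The resulting vertex of $B$ has $0<v(K)<1$.

By Lemma 4, the optimal rules in $E(\mathcal H,K)$ coincide at every prior exactly when $B_0$ is integral. The construction takes polynomial time. □

**Proof of Theorem 5.** Let $\delta=\operatorname{dyn}(p)$, and take an optimal solution $(\mu,\beta)$ of Program P0 supported on essential messages. For $\theta\in(0,1]$, let $f_\theta$ accept $m$ exactly when $\beta(x,m)\ge\theta/d$ for some $x\in A$.

By (1), $f_\theta$ accepts at $x\in A$ whenever $\theta\le1-\mu_x$. By (2), it accepts at $y\in R$ only if $\theta\le d\mu_y$. For uniformly distributed $\theta$, its expected error is therefore at most $d\delta$.

There are polynomially many distinct rules $f_\theta$. The best among these and the two constant rules has error $e\le\min\{d\delta,1/2\}$. If $\delta\ge1/(2d)$, then
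$$\frac{1-\delta}{1-e}\le2(1-\delta)\le2-\frac1d.$$
If $\delta<1/(2d)$, the same ratio is at most $(1-\delta)/(1-d\delta)$. This expression is nondecreasing in $\delta$ and equals $2-1/d$ at $\delta=1/(2d)$. Since $\operatorname{stat}(p)\le e$, both bounds follow.

For sharpness, the case $d=1$ is immediate, so let $d\ge2$. Take $R=\{1,\dots,n\}$, and let $A$ be the set of all functions $x:R\to\{1,\dots,d\}$. Give $A$ and $R$ probability $1/2$ each, uniformly within each set. State $x$ has $d$ messages $m_{x,1},\dots,m_{x,d}$, available at no other accept state, with $F(m_{x,i})=x^{-1}(i)$.

Setting $\beta(x,m_{x,i})=1/d$ gives $\mu=0$ on $A$ and $\mu=1/d$ on $R$. Hence $\operatorname{dyn}(p)\le1/(2d)$.

Consider a deterministic static rule that rejects at exactly $k$ reject states. It can accept at $x$ only if $x$ omits some value on those $k$ states. This is true of at most a fraction $d(1-1/d)^k$ of $A$.

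If $k\le\sqrt n$, the errors on $R$ contribute at least $(1-n^{-1/2})/2$. If $k>\sqrt n$, the errors on $A$ contribute at least $\big(1-d(1-1/d)^{\sqrt n}\big)/2$. Thus $\operatorname{stat}(p)\to1/2$ as $n\to\infty$. Together with the upper bounds, this shows that $\operatorname{stat}(p)/\operatorname{dyn}(p)\to d$ and $(1-\operatorname{dyn}(p))/(1-\operatorname{stat}(p))\to2-1/d$. □
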